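# Where Is the Semirandom Threshold for Planted Coloring?

Claude

*Autonomous unpublished manuscript*

## Abstract

Moitra, Perry and Wein discovered that 'helpful' changes to a graph can move the information-theoretic threshold for community detection. They asked for the optimal monotone adversary, and for semirandom counterparts of the classical thresholds. We answer both questions for planted coloring, the stochastic block model whose $q$ communities are independent sets.

We describe the optimal adversary for every $q$. For large $q$ we show that the semirandom threshold for partial recovery lies at average degree $(2q-1)\ln q-1+o_q(1)$. Without an adversary, recovery is already possible at $(2q-1)\ln q-2\ln2+o_q(1)$. Between these values, helpful changes lower the achievable accuracy from nearly perfect to that of random guessing.

We also prove that the new threshold is, up to $o_q(1)$, the $q$-colorability threshold of the Erdős–Rényi graph. This closes the constant gap left by Coja-Oghlan and Vilenchik and confirms an asymptotic prediction from statistical physics. Thus a monotone adversary moves the recovery threshold from condensation to colorability.

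## 1 Introduction

### 1.1 Background

In the stochastic block model, nodes receive hidden labels and edges appear independently, with probabilities determined by the labels. We study the case with no edges inside communities. In $G(n,d,q)$, each node $v$ has an independent uniform label $\sigma_v\in[q]$, and two nodes with different labels are adjacent with probability $\frac{dq}{(q-1)n}$. The average degree $d$ and the number of communities $q$ stay fixed as $n\to\infty$.

The *accuracy* $\mathrm{acc}(x,\sigma)$ of a labeling $x$ is the fraction of nodes on which it agrees with $\sigma$, maximized over permutations of $[q]$. It is always at least $1/q$. An estimator achieves *partial recovery* if its accuracy exceeds $1/q$ by a positive constant asymptotically almost surely (a.a.s.).

The information-theoretic transition of this model is the *condensation* threshold [CKPZ18]. For large $q$ it equals [BCH+16]
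$$(2q-1)\ln q-2\ln 2+o_q(1).$$

A second threshold governs whether $G(n,d/n)$ is $q$-colorable at all. The cavity method [KPW04] predicts that it equals $d_q+o_q(1)$, where
$$d_q:=(2q-1)\ln q-1.$$
Coja-Oghlan [Coj13] proved the upper bound. Achlioptas and Naor [AN05] proved colorability up to $2(q-1)\ln(q-1)$, and Coja-Oghlan and Vilenchik [CV13] extended it to $(2q-1)\ln q-2\ln2-o_q(1)$. This is the best published lower bound we know of. It stops at condensation, where the second moment method for the number of colorings breaks down.

### 1.2 Semirandom Models

Coloring is the problem for which Blum and Spencer [BS95] introduced semirandom models; see also Feige and Kilian [FK01].

**Semirandom Model for Planted Coloring:**

- Draw labels $\sigma$ and a precursor graph $G_{\rm pre}$ from $G(n,d,q)$.
- A monotone adversary, who knows both and may use randomness, adds any set of edges joining different communities.
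- The estimator sees only the resulting graph $G$.

Moitra, Perry and Wein [MPW16] proved that, with two communities, a monotone adversary strictly raises the threshold for partial recovery. They did not determine the new threshold. Algorithms that tolerate such an adversary are known when the signal exceeds the threshold by a large enough constant factor [MPW16, MMV16, LM22]. Algorithms that reach the original threshold can tolerate a small fraction of edited edges [DdNS21], which is a different kind of robustness.

### 1.3 Our Results

Our main theorem locates the semirandom threshold.

**Theorem 1.1 (main).** *For every $\varepsilon\in(0,1/2)$ there is $q_0$ such that the following hold for all $q\ge q_0$.*

*(a) If $d\le d_q-\varepsilon$, there is a monotone adversary against which every estimator has accuracy $1/q+o(1)$ a.a.s.*

*(b) If $d\ge d_q+\varepsilon$, then a.a.s., whatever the adversary does, every proper $q$-coloring of $G$ has accuracy at least $1-\varepsilon$.*

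Part (a) covers degrees at which the random model is almost perfectly solvable. This is familiar from the theory of condensation, and we include a short proof.

**Proposition 1.2.** *If $q\ge q_0(\varepsilon)$ and $d\ge(2q-1)\ln q-2\ln2+\varepsilon$, then a uniformly random proper coloring of $G_{\rm pre}$ has accuracy at least $1-\varepsilon$ a.a.s.*

Our adversary hides $\sigma$ among other proper colorings, which we call decoys. So we must prove that colorings unrelated to $\sigma$ exist beyond condensation. The same argument determines the asymptotic colorability threshold.

**Theorem 1.3.** *If $q\ge q_0(\varepsilon)$ and $d\le d_q-\varepsilon$, then $G(n,d/n)$ is $q$-colorable a.a.s. Together with [Coj13], this places the $q$-colorability threshold at $(2q-1)\ln q-1+o_q(1)$.*

Finally, decoys are the only strategy an adversary needs. Define the *value* of an adversary to be the largest expected accuracy achievable against it. Decoy adversaries are defined in Section 2.3.

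**Theorem 1.4.** *Fix any $n,d,q,K$ and any monotone adversary. Some $K$-decoy adversary has value at most $2\,q!/\sqrt K$ above the value of that adversary.*

These results are information-theoretic; the estimator in Theorem 1.1(b) is exhaustive search. They use the absence of edges inside communities, and they do not determine the two-community threshold of [MPW16].

## 2 Models and Adversaries

### 2.1 Preliminaries

We write $o(1)$ for limits in $n$ and $o_q(1)$ for limits in $q$. Constants in $O(\cdot)$ are absolute. The positive constants $c_q,C_q$ do not depend on $n$ and may change between lines. Norms are Euclidean unless marked otherwise. We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy, and $u$ for the uniform distribution on the set in question.

The *overlap* $\alpha(x,y)$ of two colorings is the law of $(x_v,y_v)$ for a uniform node $v$. For a distribution $\mu$ on colorings, set
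$$\mathrm{ov}(\mu)=\mathbb E_{x,y\sim\mu}\|\alpha(x,y)-u\|^2,$$
where $x,y$ are independent.

**Definition 2.1.** A graph belongs to $\mathcal P_\delta$ if some distribution $\mu$ on its proper $q$-colorings has $\mathrm{ov}(\mu)\le\delta$.

This property survives edge deletion and implies colorability. The following strengthening of Theorem 1.3 is the heart of the paper.

**Theorem 2.2.** *If $q\ge q_0(\varepsilon)$ and $d\le d_q-\varepsilon$, then for every $\delta>0$ we have $G(n,d/n)\in\mathcal P_\delta$ a.a.s.*

### 2.2 Discussion

**Counting Fails.** Call a node *free* in a proper coloring if some color other than its own is absent from its neighborhood. At our degrees about $n/q$ nodes are free in $\sigma$, so about $2^{n/q}$ colorings lie near $\sigma$. Beyond condensation this cluster outnumbers all other colorings, which explains Proposition 1.2. An adversary can remove this advantage by adding edges at free nodes.

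**The Problem of Condensation.** The same large clusters ruin the second moment of the number of colorings. We give each free node weight about $1/2$, so that each cluster counts about once. Weighted second moments go back to Achlioptas and Peres [AP04]. The idea of passing condensation by favoring small clusters is due to Coja-Oghlan and Panagiotou [CP12], who used it for NAE-SAT.

**The Problem of Dependence.** Weights couple neighboring nodes and can favor graphs with atypical degrees. Even a tiny such bias would inflate the second moment exponentially. We center each weight to have mean exactly one given the degree. The weights then cost at most $q^{-1/3}$ times the relative entropy of the overlap (Lemma 5.3). The unweighted calculation has a margin of order $1/\ln q$ times that entropy (Lemma 4.2), which absorbs the cost.

### 2.3 Our Adversary

Let $\Gamma(x^1,\dots,x^K)$ be the graph joining two nodes exactly when each of the colorings $x^1,\dots,x^K$ gives them different colors.

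**Definition 2.3.** A *$K$-decoy adversary* sets $x^1=\sigma$, chooses proper colorings $x^2,\dots,x^K$ of $G_{\rm pre}$, and outputs $\Gamma(x^1,\dots,x^K)$.

The output contains $G_{\rm pre}$ and is properly colored by $\sigma$, so this adversary is monotone. The output does not depend on the order of the colorings.

Section 3 proves Theorem 1.4 and derives Theorem 1.1(a) from Theorem 2.2. Sections 4–6 prove Theorem 2.2. Section 7 proves the recovery guarantees.

## 3 Hiding the Communities

### 3.1 Decoys Are Optimal

*Proof of Theorem 1.4.* Run the given adversary to obtain $G$, and draw $x^2,\dots,x^K$ independently from the law of $\sigma$ given $G$. They properly color $G$, and hence $G_{\rm pre}$. Given $G$, the colorings $x^1,\dots,x^K$ are i.i.d. By symmetry, an estimator that sees $\Gamma(x^1,\dots,x^K)$ has expected accuracy at most
$$\mathbb E\max_z\frac1K\sum_{l=1}^K\mathrm{acc}(z,x^l).\tag{1}$$

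Encode colorings by normalized indicator vectors in $\mathbb R^{nq}$. Then $\mathrm{acc}(z,\cdot)$ is a maximum of $q!$ linear functionals of norm one, evaluated at unit vectors. Each of these linear classes has Rademacher complexity at most $K^{-1/2}$, and the complexity of a maximum is at most the sum of the complexities. By symmetrization, (1) is at most
$$\mathbb E\max_z\mathbb E[\mathrm{acc}(z,\sigma)\mid G]+2\,q!/\sqrt K.\qquad\blacksquare$$

### 3.2 Making the Decoys Indistinguishable

**Proposition 3.1.** *Suppose that $G_{\rm pre}\in\mathcal P_\delta$ a.a.s. for every $\delta>0$. Then some monotone adversary has value $1/q+o(1)$.*

*Proof.* A.a.s. the adversary can choose $\mu$ with $\mathrm{ov}(\mu)=o(1)$. Put $p_{vw}=\mu(x_v=x_w)$. The average of $p_{vw}$ over ordered pairs is at least $1/q$, and the average of $p_{vw}^2$ is $q^{-2}+\mathrm{ov}(\mu)$. So the average of $(p_{vw}-1/q)^2$ is at most $\mathrm{ov}(\mu)$. With $e_1,\dots,e_q$ the standard basis, every set $S$ of nodes therefore satisfies
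$$\mathbb E_\mu\Big\|\frac1n\sum_{v\in S}(e_{x_v}-u)\Big\|^2=\frac1{n^2}\sum_{v,w\in S}\Big(p_{vw}-\frac1q\Big)\le\sqrt{\mathrm{ov}(\mu)}.\tag{2}$$

Fix $K$ and draw $x^2,\dots,x^K$ independently from $\mu$. Sort the nodes into $q^K$ cells according to $(\sigma_v,x^2_v,\dots,x^K_v)$. A fraction $e^{-d}+o(1)$ of each community is isolated in $G_{\rm pre}$. Applying (2) to one coloring at a time shows that each cell a.a.s. contains $(1-e^{-d}+o(1))n/q^K$ non-isolated nodes.

Now draw independent uniform labelings $z^2,\dots,z^K$. Each cell of $(\sigma,z^2,\dots,z^K)$ has $(1+o(1))n/q^K$ nodes. So a.a.s. we can recolor isolated nodes in the decoys until the two tuples have exactly the same cell sizes. The adversary then uses these decoys. If any step fails, it leaves the graph unchanged, and for the analysis we set $x^l=z^l$ for $l\ge2$.

Carry out the whole procedure after a uniformly random reordering of the nodes. The law of $(x^1,\dots,x^K)$ is then invariant under node permutations, and its cell sizes are distributed as for independent uniform labelings. Hence $x^1,\dots,x^K$ are exactly independent and uniform.

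The value is at most (1) plus $o(1)$. For a fixed choice of color permutations in (1), the best $z$ takes a plurality vote at each node. The largest color frequency among $K$ uniform samples has mean at most $1/q+K^{-1/2}$. There are only $(q!)^K$ choices of permutations, so the law of large numbers bounds the value by $1/q+K^{-1/2}+o(1)$. Let $K$ grow sufficiently slowly with $n$. ∎

### 3.3 Coupling of Planted and Unplanted Graphs

*Proof of Theorem 1.1(a), given Theorem 2.2.* Accuracy is never below $1/q$, so it suffices to verify the hypothesis of Proposition 3.1. By monotonicity we may take $d=d_q-\varepsilon$.

Let $d_1=2(q-1)\ln(q-1)-1$. Banks, Moore, Neeman and Netrapalli [BMNN16, Theorem 1] proved that planted coloring is contiguous to the Erdős–Rényi graph of the same average degree, whenever that degree is below $2(q-1)\ln(q-1)$.

We can couple $G_{\rm pre}$ to be a subgraph of the union of $G(n,d_1,q)$ and an independent Erdős–Rényi graph of average degree $(d-d_1)\frac q{q-1}+o(1)$. This union is contiguous to an Erdős–Rényi graph of average degree
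$$d+\frac{d-d_1}{q-1}+o(1)=d+O\Big(\frac{\ln q}q\Big)<d_q-\frac\varepsilon2 .$$
By Theorem 2.2 the union lies in $\mathcal P_\delta$ a.a.s., and so does $G_{\rm pre}$. ∎

## 4 Overlaps Between Colorings

This section compares energy and entropy for a $q\times q$ stochastic matrix. The row-by-row approach comes from [AN05], and the separate treatment of rows with a dominant entry from [CV13].

Set $C_0=e^{144}$ and $\eta=1/(10C_0)$. Let $L$ be any quantity equal to $\ln q+O(\ln q/q)$. For a distribution $p$ on $[q]$, put $h(p)=H(p)-L(1-\|p\|^2)$. Expanding gives
$$D(p\|u)-L\|p-u\|^2=-h(p)+o_q(1).\tag{3}$$
Call $\beta=1-\max_c p_c$ the *leak* of $p$. We say $p$ is *tight* if $\beta<\eta$, and *loose* otherwise.

**Lemma 4.1.** *For large $q$:*

*(a) If $p$ is loose, then $L\|p-u\|^2\le(1-\eta/2)D(p\|u)$.*

*(b) If $p$ is tight, $T\subset[q]$ omits its dominant color, and $|\theta|\le2$, then*
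$$h(p)+3p(T)+\theta\beta+C_0\beta^2\ln q\le\frac{e^\theta(1+e^3|T|/q)+o_q(1)}q .$$

*Proof.* (a) We have $D(p\|u)=\sum_c\phi(p_c)$, where $\phi(z)=z\ln(qz)-z+1/q$. Since $\phi''$ decreases, so does $\phi(z)/(z-1/q)^2$. At $z=1-\eta$ this ratio is at least $(\ln q-O(1))/(1-\eta)$.

(b) By Jensen's inequality, $H(p)+3p(T)\le\beta\ln\big(e(q+e^3|T|)/\beta\big)$. Also $1-\|p\|^2\ge2\beta-2\beta^2$. With $B=e^\theta(1+e^3|T|/q)$, the left side is thus at most
$$\beta\ln\frac{eB}{q\beta}+(C_0+3)\beta^2\ln q+o_q(1)\beta .$$
For $\ln^{-2}q<\beta<\eta$ this is negative. For smaller $\beta$ the middle term is $o_q(1)\beta$, and the maximum over $\beta$ is $(B+o_q(1))/q$. ∎

For a stochastic matrix $\rho$ with rows $\rho_a$, define
$$I(\rho)=\frac1q\sum_aD(\rho_a\|u),\qquad Q(\rho)=\sum_a\|\rho_a-u\|^2-\Big\|\sum_a(\rho_a-u)\Big\|^2,$$
and let $\mathrm{acc}(\rho)$ be the maximum of $\frac1q\sum_a\rho_{a,\pi(a)}$ over permutations $\pi$.

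**Lemma 4.2.** *For every $\gamma>0$ there is $c>0$ such that, for large $q$ and $\mathrm{acc}(\rho)\le1-\gamma$,*
$$\frac Lq\,Q(\rho)\le\Big(1-\frac c{\ln q}\Big)I(\rho).$$

*Proof.* Let $S$ be the set of tight rows, with leaks $\beta_a$, and let $s=|S|$. Let $T$ be the set of their dominant colors, and let $U$ be the set of loose rows. Put $b=\sum_a(\rho_a-u)$ and
$$M=\sum_{a\in U}D(\rho_a\|u)+\sum_{a\in S}\beta_a+\|b\|^2.$$

We claim that $M\ge c_1s$ for a small $c_1=c_1(\gamma)$. Suppose not. The columns in $T$ have total mass $|T|+b(T)\le|T|+\sqrt{c_1}\,s$, and the tight rows contribute at least $(1-c_1)s$ of it. Hence
$$(s-|T|)+\sum_{a\in U}\rho_a(T)\le2\sqrt{c_1}\,s .$$
So $|T|\ge s/2$, and $q\cdot\mathrm{acc}(\rho)\ge|T|-c_1s\ge(1-3\sqrt{c_1})s$. The latter forces $|U|\ge\gamma q/2$.

The average of $\rho_a(T)$ over $U$ is then at most $4\sqrt{c_1}s/(\gamma q)\le|T|/(2q)$. By convexity and data processing, the average of $D(\rho_a\|u)$ over $U$ is at least $|T|/(8q)$. Thus $M\ge\gamma s/32$, a contradiction. This proves the claim.

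Apply Lemma 4.1(a) to the loose rows. Apply (3) and Lemma 4.1(b), with $\theta=1$ and the empty set of colors, to the tight rows. We obtain
$$qI(\rho)-LQ(\rho)\ge\frac\eta2M-o_q(1)s\ge\frac\eta4M .$$
Finally, $qI(\rho)\le M+s\ln q\le M(1+c_1^{-1}\ln q)$. ∎

## 5 Coloring Beyond Condensation

In this section $d=d_q-\varepsilon$, $q$ is large, and $q$ divides $n$. We use the multigraph with $m=\lceil dn/2\rceil$ independent edges, each uniform in $[n]^2$. A coloring is *balanced* if all its classes have size $n/q$. For any bounded $t$, at average degree $d=(2q-1)\ln q-t$ we have
$$\Sigma:=\ln q+\frac d2\ln\Big(1-\frac1q\Big)=\frac{t+o_q(1)}{2q}.\tag{4}$$

### 5.1 The Weights and the First Moment

Let $\pi(j)$ be the probability that $j$ uniform samples from $q-1$ colors miss some color. For a proper coloring $x$, define
$$w_v(x)=1+\tfrac12\big(\pi(\deg v)-\mathbf 1\{v\text{ is free in }x\}\big)\in[\tfrac12,\tfrac32],\qquad W(x)=\prod_vw_v(x).$$
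Let $Z$ be the sum of $W(x)$ over balanced proper colorings. Let $\bar Z$ be the expected number of such colorings.

**Lemma 5.1.** $\mathbb EZ\ge c_q\bar Z$.

*Proof.* Fix a balanced $x$. Condition on its being proper and on the number of edges between each pair of classes. With probability at least $1/2$, these numbers are all within $C_q\sqrt n$ of their means.

Endpoints are now independent and uniform within their classes. So within a class, the vectors of neighbor-color counts are distributed as i.i.d. vectors of independent $\mathrm{Pois}(d/(q-1))$ entries, conditioned on their sum. Different classes are independent.

Since $w_v$ has mean one given the degree, tilting this Poisson law by $w_v$ gives a probability law with the same degree distribution. By color symmetry it also has the same mean vector. The conditional expectation of $\prod w_v$ over the class is the probability of the prescribed sum under the tilted law, divided by its probability under the original law. Both are of order $n^{-(q-1)/2}$ by the local central limit theorem. ∎

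### 5.2 Two Colorings at a Single Node

Under two proper colorings, the neighbors of a node fall into a $(q-1)\times(q-1)$ array. Rows record the first color and columns the second.

Suppose the entries are independent Poisson variables with means $\kappa_{bc}=\Lambda p_{bc}$, where $p$ is a distribution. Let $r_b$ and $r'_c$ be the row and column sums of $\kappa$, and let $N$ be the sum of the entries. Let $A$ be the event that some row is empty, and $A'$ the event that some column is empty. The two weights are $1+\xi$ and $1+\xi'$, where
$$\xi=\tfrac12(\pi(N)-\mathbf 1_A),\qquad\xi'=\tfrac12(\pi(N)-\mathbf 1_{A'}).$$
Put $\psi=\ln\mathbb E(1+\xi)(1+\xi')$.

**Lemma 5.2.** *Suppose $\lambda:=\Lambda/(q-1)=2\ln q+o_q(1)$. Then:*

*(a) $\psi\le(1+o_q(1))/(4q)$;*

*(b) $\psi\le O(q^{-1/2})\,D(p\|u)$;*

*(c) $\psi\le-\ln4+9(r_b+r'_c)+o_q(1)$ for every row $b$ and column $c$.*

*Proof.* A uniform distribution minimizes the chance of missing a color, so $\mathbb P(A\mid N)\ge\pi(N)$. Thus $\Delta:=\mathbb P(A)-\mathbb E\pi(N)$ is nonnegative, as is its analogue $\Delta'$. The same fact gives $4\mathbb E\xi\xi'\le\mathbb P(A\cap A')$. Consequently
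$$\psi\le\mathbb E\xi\xi'-\tfrac12(\Delta+\Delta')\le\tfrac14\mathbb P(A\cap A')-\tfrac12(\Delta+\Delta').\tag{5}$$
Since $\mathbb E\pi(N)\le qe^{-\lambda}=(1+o_q(1))/q$, part (a) follows.

For (c), row $b$ and column $c$ are both empty with probability at least $1-r_b-r'_c$. In that case the product of the weights is at most $(1+3\pi(N))/4$. It is always at most $9/4$.

For (b), write $D=D(p\|u)$ and $g(s,t)=s\ln(s/t)-s+t$. Then
$$\Lambda D=\sum_{b,c}g\Big(\kappa_{bc},\frac\lambda{q-1}\Big)\ge\sum_bg(r_b,\lambda),\tag{6}$$
and likewise for columns. In particular, at most $\Lambda D$ entries of $\kappa$ exceed $1$.

*Case 1: $D\ge q^{-3/2}$.* Call a row or column *low* if its mean is below $\lambda-3$. The function $f(r)=-\ln(1-e^{-r})$ is convex. For $r<\lambda-3$, its tangent at $\lambda$ has height
$$(1+o_q(1))e^{-\lambda}(1+\lambda-r)\le f(r)/4.$$
The $r_b$ average to $\lambda$. Therefore $\sum_b(f(r_b)-f(\lambda))\ge\frac34F$, where $F=\sum_{b\text{ low}}f(r_b)$. It follows that
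$$\Delta\ge(1-\mathbb E\pi(N))(1-e^{-3F/4})\ge\tfrac12(1-e^{-F})=\tfrac12\mathbb P(\text{some low row is empty}).$$
The same holds for columns. So the negative terms in (5) pay for the low rows and columns, leaving
$$\psi\le\tfrac14\sum_{b,c\text{ not low}}e^{-r_b-r'_c+\kappa_{bc}}.$$
Terms with $\kappa_{bc}\le1$ are $O(q^{-4})$. The others are $O(q^{-2})$, and there are at most $\Lambda D$ of them. Hence $\psi\le O(q^{-2})(1+\Lambda D)=O(q^{-1/2})D$.

*Case 2: $D<q^{-3/2}$.* By (6), all row and column means equal $\lambda+o_q(1)$, and all $\kappa_{bc}\le1$. These bounds hold along the whole segment from $u$ to $p$.

Regard $\mathbb E\xi\xi'$ as a function of $p$. It vanishes at $u$, where rows and columns are independent given $N$. Its derivative at $u$ in the direction $p-u$ also vanishes, by symmetry under row and column permutations. Its second derivative along the segment is
$$\Lambda^2\sum_{i,j}(p-u)_i(p-u)_j\,\mathbb E[\nabla_i\nabla_j(\xi\xi')],\tag{7}$$
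where $\nabla_i$ is the change caused by adding one to entry $i$.

Let $\zeta=(1-\frac1{q-1})^N$, and let $J_b,J'_c$ indicate that row $b$ or column $c$ is empty. We have $0\le\pi(N)-\pi(N+2)\le2\zeta$. So adding at most two points, in rows $b_1,b_2$, changes $\xi$ by at most $\zeta+J_{b_1}+J_{b_2}$. Both before and after the addition, $|\xi'|\le q\zeta+\sum_cJ'_c$. The same statements hold with rows and columns exchanged.

The Poisson generating function shows that $\zeta^2$, $\zeta J_b$, $\zeta J'_c$ and $J_bJ'_c$ all have expectation $O(q^{-4})$. Thus every expectation in (7) is $O(q^{-3})$. By (5), Taylor's theorem and Pinsker's inequality,
$$\psi\le O(q^{-3})\Lambda^2\|p-u\|_1^2=O(q^{-1}\ln^2q)\,D.\qquad\blacksquare$$

### 5.3 Two Colorings of the Graph

Fix balanced colorings $x,y$ with overlap $\alpha=\rho/q$. Then $\rho$ is doubly stochastic and $I(\rho)=D(\alpha\|u)$.

**Lemma 5.3.** *We have $\mathbb E[W(x)W(y)\mid x,y\text{ proper}]\le C_qe^{n\Psi}$ for each of the following choices of $\Psi$:*

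*(a) $\Psi=(1+o_q(1))/(4q)$;*

*(b) $\Psi=q^{-1/3}I(\rho)$;*

*(c) with $\beta_a=1-\rho_{aa}$,*
$$\Psi=\frac1q\Big[\frac14+o_q(1)+\sum_a\big((-\ln4+o_q(1))\beta_a+C_0\beta_a^2\ln q\big)\Big].$$

*Proof.* The *type* of $v$ is $(x_v,y_v)$. Two types are *compatible* if they differ in both coordinates. Given that $x$ and $y$ are proper, the type pairs of the edges are i.i.d. with law
$$\tau(t,t')=\frac{\alpha_t\alpha_{t'}\mathbf 1\{t,t'\text{ compatible}\}}{1-2/q+\|\alpha\|^2}.$$
Let $\hat\nu$ be their empirical law, let $\nu$ be its symmetrization, and put $X=D(\nu\|\tau)\le D(\hat\nu\|\tau)$.

For the empirical law of $m$ samples from any distribution $\tau$ on $k$ points, $\mathbb E\exp(\frac m2D(\hat\nu\|\tau))\le2^{k-1}$ [Agr20]. It therefore suffices to show that
$$\mathbb E[W(x)W(y)\mid\hat\nu]\le C_q\exp(n\Psi+mX/2).\tag{8}$$

*Atypical degrees.* Write $\nu(t)$ and $\tau(t)$ for the marginals, and ignore empty types. Call $t$ *good* if $|\nu(t)/\alpha_t-1|\le\ln^{-2}q$, and *bad* otherwise. Since $\tau(t)=\alpha_t(1+O(1/q))$ and $X\ge\sum_tg(\nu(t),\tau(t))$,
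$$\alpha(\text{bad})\le O(\ln^4q)\,X.\tag{9}$$

*Poissonization.* Given $\hat\nu$, endpoints are independent and uniform within their types. So the arrays of the $k=n\alpha_t$ nodes of type $t$ are i.i.d. Poisson arrays with means
$$\kappa_t(t')=\frac{2m\,\nu(t,t')}{n\alpha_t},$$
conditioned to have sum $k\kappa_t$. Different types are independent. Lemma 5.2 applies to every good type; call the resulting quantity $\psi_t$.

For a good type, the expected product of its weights is $e^{k\psi_t}$ times a ratio. The numerator is the probability of the prescribed sum under the normalized tilted law, and the denominator is its probability under the Poisson law. We claim this ratio is at most $C_q$.

By Stirling's formula the denominator is at least $c_q\prod_{t'}(1+k\kappa_t(t'))^{-1/2}$. The tilt takes values in $[1/4,9/4]$, so the tilted law is a mixture giving weight $1/9$ to the Poisson law. Except with probability $e^{-\Omega(k)}$, at least $k/18$ nodes draw from this component. The numerator is therefore at most
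$$C_q\prod_{t'}(1+k\kappa_t(t'))^{-1/2}+e^{-\Omega(k)}.$$
The means of a good type are bounded independently of $n$, so the claim follows.

For bad types we bound each node's factor by $9/4$. Altogether,
$$\mathbb E[W(x)W(y)\mid\hat\nu]\le C_q\exp\Big(n\sum_{t\text{ good}}\alpha_t\psi_t+n\,\alpha(\text{bad})\Big).\tag{10}$$
Since $m/n$ is of order $q\ln q$, (9) and Lemma 5.2(a) give (8) for choice (a).

*Choice (b).* Let $\tau_0$ be uniform on compatible pairs. By Lemma 5.2(b) and the chain rule, the sum in (10) is at most $O(q^{-1/2})D(\nu\|\tau_0)$. We use the standard inequalities
$$\|\sqrt P-\sqrt{P'}\|^2\le D(P\|P')\le\big(2+\ln\max(P/P')\big)\|\sqrt P-\sqrt{P'}\|^2 .$$
The laws $\tau$ and $\tau_0$ arise by conditioning $\alpha\otimes\alpha$ and $u\otimes u$ on one event, which has probability at least $1/2$ under both. Hence $\|\sqrt\tau-\sqrt{\tau_0}\|^2=O(I(\rho))$. The triangle inequality now gives $D(\nu\|\tau_0)\le O(\ln q)(X+I(\rho))$, and (8) follows.

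*Choice (c).* Apply Lemma 5.2(a) to the types $(a,a)$. For a type $(a,b)$ with $a\ne b$, apply Lemma 5.2(c) to row $b$ and column $a$. Let $\mathcal S$ be the set of pairs $((a,b),(b,c))$ with $a\ne b$ and $c\ne b$.

Weighted by $\alpha_t$, the chosen row means sum to at most $\frac{2m}n\nu(\mathcal S)$. So do the column means, because $\nu$ is symmetric. The exponent in (10), divided by $n$, is therefore at most
$$\frac{1+o_q(1)}{4q}+\frac{-\ln4+o_q(1)}q\sum_a\beta_a+3\alpha(\text{bad})+36\,\frac mn\,\nu(\mathcal S).$$
The variational formula for relative entropy gives $144\,\nu(\mathcal S)\le X+C_0\tau(\mathcal S)$. Also $\tau(\mathcal S)\le2\sum_b(\beta_b/q)^2$ and $m/n\le q\ln q$. With (9), this gives (8). ∎

### 5.4 The Second Moment

**Proposition 5.4.** *There is $c_q>0$ such that, for every $\delta>0$ and all large $n$, the multigraph lies in $\mathcal P_\delta$ with probability at least $c_q$.*

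*Proof.* Let $P(\rho)$ be the probability that two uniform balanced colorings have overlap $\rho/q$. Then $P(\rho)\le n^{C_q}e^{-nI(\rho)}$. When all entries of $\rho$ are at least $1/(2q)$, Stirling's formula improves the prefactor to $C_qn^{-(q-1)^2/2}$.

An edge is proper in both colorings with probability
$$1-\frac2q+\frac{\|\rho\|^2}{q^2}=\Big(1-\frac1q\Big)^2\Big(1+\frac{Q(\rho)}{(q-1)^2}\Big)=\Big(1-\frac1q\Big)\Big(1-\frac{q-\|\rho\|^2}{q(q-1)}\Big).\tag{11}$$
We bound the contribution of each $\rho$ to $\mathbb EZ^2/\bar Z^2$. Fix an absolute constant $\gamma$ that is small in terms of $\eta$.

*Distant pairs: $\mathrm{acc}(\rho)\le1-\gamma$.* Use the first factorization in (11), Lemma 4.2 with $L=\frac{dq}{2(q-1)^2}$, and Lemma 5.3(b). The contribution is at most
$$C_qP(\rho)\exp\Big(n\Big(1-\frac c{\ln q}+q^{-1/3}\Big)I(\rho)\Big)\le C_qP(\rho)\exp\Big(n\Big(1-\frac c{2\ln q}\Big)I(\rho)\Big).$$
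The overlaps lie on a lattice of dimension $(q-1)^2$ and spacing $1/n$, and $I(\rho)\ge\|\alpha-u\|^2/2$. So these contributions sum to at most $C_q$. Those with $\|\alpha-u\|^2>\delta/2$ have an exponentially small sum.

*Close pairs: $\mathrm{acc}(\rho)>1-\gamma$.* Take $L=\frac d{2(q-1)}$ and use the second factorization. The contribution is at most
$$n^{C_q}\exp\Big(n\Big[-\Sigma+\frac1q\sum_ah(\rho_a)+\Psi\Big]\Big).$$
By (4), $q\Sigma=(1+\varepsilon+o_q(1))/2$. So close pairs contribute an exponentially small amount once we show that
$$\sum_ah(\rho_a)+q\Psi\le\frac12+o_q(1).\tag{12}$$

Tight rows have distinct dominant colors, because $\rho$ is doubly stochastic. If every row is tight, relabel the colors of $y$ so that the dominant entries are diagonal. Lemma 5.3(c) and Lemma 4.1(b), with $\theta=-\ln4+o_q(1)$ and $T=\emptyset$, bound the left side of (12) by $\frac14+\frac14+o_q(1)$.

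Otherwise there are $j\ge1$ loose rows, and $j\le\gamma q/\eta$. Let $T$ consist of the $j$ colors that dominate no tight row, so that $\sum_a\rho_a(T)=j$. For small $\gamma$, Lemma 4.1(b) gives $h(\rho_a)+3\rho_a(T)\le1.2/q$ for each tight row. For each loose row, (3) and Lemma 4.1(a) give
$$h(\rho_a)+3\rho_a(T)\le3\rho_a(T)-\frac\eta2D(\rho_a\|u)+o_q(1)\le\frac\eta2\ln\Big(1+\frac jqe^{6/\eta}\Big)+o_q(1)\le\frac12 .$$
Summing, $\sum_ah(\rho_a)\le1.2-2.5j<0$. Now Lemma 5.3(a) gives (12).

We conclude that $\mathbb EZ^2\le C_q\bar Z^2$. By Lemma 5.1 and the Paley–Zygmund inequality, $Z\ge c_q\bar Z$ with probability bounded below independently of $\delta$. By Markov's inequality, the pairs with $\|\alpha-u\|^2>\delta/2$ a.a.s. have total weight $o(\bar Z^2)$. When both events hold, the distribution $\mu(x)=W(x)/Z$ has $\mathrm{ov}(\mu)\le\delta$. ∎

## 6 From Constant to High Probability

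For colorability alone, the sharp threshold of Achlioptas and Friedgut [AF99] would finish the proof. For $\mathcal P_\delta$ we use Bourgain's theorem ([Fri99, Appendix]; see also [O'D14, Section 10.5]) in the following form.

*For all $c,C>0$ there are $B$ and $\omega>0$ with this property. Let $\mathcal A$ be an increasing graph property and let $p=o(1)$. Suppose that $c\le\mathbb P_p(\mathcal A)\le1-c$ and $p\frac d{dp}\mathbb P_p(\mathcal A)\le C$. Then for large $n$, with probability at least $\omega$, the graph $G(n,p)$ contains a set $M$ of at most $B$ edges such that*
$$\mathbb P_p(\mathcal A\mid M\subseteq G)\ge\mathbb P_p(\mathcal A)+\omega .$$

*Proof of Theorem 2.2.* By monotonicity take $d=d_q-\varepsilon$. Let $d'=d_q-\varepsilon/2$, and write $\mathbb P_t$ for the law of $G(n,t/n)$. We may assume that $q$ divides $n$, since deleting fewer than $q$ nodes changes overlaps by $o(1)$.

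The graph $G(n,d'/n)$ can be coupled to lie a.a.s. inside the multigraph of average degree $d_q-\varepsilon/4$. So Proposition 5.4 gives $\mathbb P_{d'}(\mathcal P_\delta)\ge c_q$ for every $\delta$ and large $n$.

Suppose the theorem fails for some $\delta_0$. Then there are $c>0$ and a subsequence of $n$ along which the following holds. For each fixed $\delta\le\delta_0$, eventually
$$c\le\mathbb P_t(\mathcal P_\delta)\le1-c\qquad\text{for all }t\in[d,d'].$$
Let $B,\omega$ be Bourgain's constants for $C=3d'/(d'-d)$. Put $j=2B$ and $R=4q^{2j}$. Choose a large integer $J$ and a small $\delta_1\le\delta_0$, and set $\delta_{i+1}=\delta_i/R$.

The differences $\mathbb P_t(\mathcal P_{\delta_i})-\mathbb P_t(\mathcal P_{\delta_{i+1}})$ sum to at most $1$. So for some $i\le J$ the difference has average at most $1/J$ over $t\in[d,d']$. Let $\delta=\delta_i$. By two applications of Markov's inequality, some $t\in[d,d']$ satisfies both
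$$\mathbb P_t(\mathcal P_\delta)-\mathbb P_t(\mathcal P_{\delta/R})\le\frac3J\qquad\text{and}\qquad t\,\Big|\frac d{dt}\mathbb P_t(\mathcal P_\delta)\Big|\le C .$$

Apply Bourgain's theorem to the complement of $\mathcal P_\delta$. A.a.s. every bounded subgraph of $G(n,t/n)$ is $3$-colorable, so we may take $M$ to be $q$-colorable. By symmetry, adding a randomly placed copy of $M$ raises the probability of failing $\mathcal P_\delta$ by at least $\omega$.

On the other hand, suppose that $\mu$ witnesses $G\in\mathcal P_{\delta/R}$. Let $\mu_{\mathbf v}$ be its marginal on $j$ independent uniform nodes, which are distinct a.a.s. Then
$$\mathbb E_{\mathbf v}\|\mu_{\mathbf v}-u\|^2=\mathbb E_{x,y\sim\mu}\big(\mathrm{tr}\,\alpha(x,y)\big)^j-q^{-j}\le j\sqrt{q\delta}.$$
Except with probability $Rj\sqrt{q\delta}$, every coloring of these nodes therefore has mass at least $q^{-j}/2$. In that case, place $M$ on these nodes and condition $\mu$ on coloring $M$ properly. This multiplies $\mathrm{ov}(\mu)$ by at most $R$, so $G\cup M\in\mathcal P_\delta$.

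Hence $\omega\le3/J+Rj\sqrt{q\delta_1}+o(1)$. This is false for suitable $J$ and $\delta_1$. ∎

This completes the proofs of Theorem 1.1(a) and Theorem 1.3.

## 7 Recovery Above the Threshold

Both proofs count the colorings of $G_{\rm pre}$ that are far from $\sigma$. Suppose that $d=(2q-1)\ln q-O(1)$, and condition on labels whose classes have size $n/q+o(n)$. We can couple $G_{\rm pre}$ to contain, a.a.s., a multigraph $G'$ with $m=(d/2-o(1))n$ independent edges. Each is uniform among the pairs with different labels.

For a coloring $y$, not necessarily balanced, let $\rho_a$ be its color distribution on community $a$. An edge of $G'$ is proper under $y$ with probability
$$\Big(1-\frac1q\Big)\Big(1+\frac{Q(\rho)}{(q-1)^2}\Big)+o(1).$$
There are at most $\exp(n(\ln q-I(\rho)+o(1)))$ colorings with a given $\rho$. If $\mathrm{acc}(\rho)\le1-\varepsilon/2$, Lemma 4.2 shows that the expected number of proper ones is at most
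$$\exp\Big(n\Big[\Sigma-\frac c{\ln q}I(\rho)+o(1)\Big]\Big).\tag{13}$$
There are polynomially many possible $\rho$.

*Proof of Theorem 1.1(b).* Adding edges only removes proper colorings. So it suffices to treat $G'$ at $d=d_q+\varepsilon$, where $\Sigma=(1-\varepsilon+o_q(1))/(2q)$.

Put $I_0=q^{-1}\ln^2q$. By (13), a.a.s. no proper coloring has both $\mathrm{acc}(\rho)\le1-\varepsilon/2$ and $I(\rho)\ge I_0$. By Pinsker's inequality, $I(\rho)\le2I_0$ implies $\mathrm{acc}(\rho)=o_q(1)$. In particular, no proper coloring has $I_0\le I(\rho)\le2I_0$.

It remains to exclude $I(\rho)<I_0$. We pass to a locally minimal coloring, an idea used by Achlioptas and Molloy [AM99]. Starting from such a coloring, repeatedly move a node to a smaller color that is absent from its neighborhood. Each move changes $I(\rho)$ by $o(1)$, so $I(\rho)$ stays below $I_0$. The process ends at a *greedy* coloring $y$, in which every node $v$ has a neighbor of every color $c<y_v$.

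Call these pairs $(v,c)$ *slots*. By Pinsker's inequality the number of slots is
$$S=\frac{nq}2\big(1+O(q^{-1/2}\ln q)\big),$$
so $m/S=2\ln q+o_q(1)$. Each properly colored edge fills exactly one slot, at its endpoint of larger color. Given that $y$ is proper, the edges are therefore independent balls thrown into the slots, with some probabilities $p_i$.

By negative association and convexity, all slots are filled with probability at most
$$\exp\Big(-\sum_i(1-p_i)^m\Big)\le\exp\big(-S(1-1/S)^m\big)=\exp\Big(-\frac{(1+o_q(1))n}{2q}\Big).$$
Multiplying by (13), the expected number of these greedy colorings is at most $\exp(-(\varepsilon-o_q(1))n/(2q))$, which tends to zero. ∎

*Proof of Proposition 1.2.* By Theorem 1.1(b) we may assume $d\le d_q+\varepsilon$. By (4), (13) and Markov's inequality, a.a.s. at most
$$\exp\big((\ln2-\varepsilon/2+o_q(1))\,n/q\big)$$
proper colorings have accuracy below $1-\varepsilon$.

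Under $\sigma$, a node has no neighbor of a given other color with probability $(1+o_q(1))q^{-2}$. So the expected number of free nodes is $(1+o_q(1))n/q$. The expected number of edges whose endpoints both miss the same third color is $O(nq^{-2}\ln q)$. Both are counts of bounded-radius events, and they concentrate to within $o(n)$.

Discard the endpoints of those edges. Each remaining free node can independently keep its color or take one fixed missing color, and the result is always proper. So there are at least $2^{(1-o_q(1))n/q}$ proper colorings, exponentially more than the number of inaccurate ones. ∎

## References

[AF99] D. Achlioptas and E. Friedgut. A sharp threshold for $k$-colorability. *Random Structures & Algorithms*, 1999.

[Agr20] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory*, 2020.

[AM99] D. Achlioptas and M. Molloy. Almost all graphs with $2.522n$ edges are not 3-colorable. *Electron. J. Combin.*, 1999.

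[AN05] D. Achlioptas and A. Naor. The two possible values of the chromatic number of a random graph. *Ann. of Math.*, 2005.

[AP04] D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. *J. Amer. Math. Soc.*, 2004.

[BCH+16] V. Bapst, A. Coja-Oghlan, S. Hetterich, F. Raßmann and D. Vilenchik. The condensation phase transition in random graph coloring. *Comm. Math. Phys.*, 2016.

[BMNN16] J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[BS95] A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms*, 1995.

[CKPZ18] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

[Coj13] A. Coja-Oghlan. Upper-bounding the $k$-colorability threshold by counting covers. *Electron. J. Combin.*, 2013.

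[CP12] A. Coja-Oghlan and K. Panagiotou. Catching the $k$-NAESAT threshold. *STOC*, 2012.

[CV13] A. Coja-Oghlan and D. Vilenchik. Chasing the $k$-colorability threshold. *FOCS*, 2013.

[DdNS21] J. Ding, T. d'Orsi, R. Nasser and D. Steurer. Robust recovery for stochastic block models. *FOCS*, 2021.

[FK01] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. System Sci.*, 2001.

[Fri99] E. Friedgut, with an appendix by J. Bourgain. Sharp thresholds of graph properties, and the $k$-SAT problem. *J. Amer. Math. Soc.*, 1999.

[KPW04] F. Krzakala, A. Pagnani and M. Weigt. Threshold values, stability analysis, and high-$q$ asymptotics for the coloring problem on random graphs. *Phys. Rev. E*, 2004.

[LM22] A. Liu and A. Moitra. Minimax rates for robust community detection. *FOCS*, 2022.

[MMV16] K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Learning communities in the presence of errors. *COLT*, 2016.

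[MPW16] A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
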